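# On Finitely Nondeterministic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baselice, Bonatti and Criscuolo proved a compactness theorem for the stable models of *finitely recursive* disjunctive programs, in which every atom depends on finitely many atoms. We extend it to the larger class of *finitely nondeterministic* programs. These admit infinite recursion and local variables, and only bound, for each atom, the number of nearly disjoint paths along which stable models can disagree. We prove the following. (i) Such a program, together with any set of ground constraints, is consistent as soon as its finitely generated modules are. (ii) The condition characterizes the dependency graphs over which all countable programs have this property, provided that infinite positive recursion is not interleaved with negation or disjunction. For arbitrary graphs we obtain an exact criterion when each vertex may stand for any bounded number of atoms. (iii) A graph guarantees finite refutations exactly when it is finitely branching and has no infinite positive path. For finite programs over such graphs, inconsistency and ground skeptical inference remain semidecidable.

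## 1 Introduction

Function symbols let answer set programs describe infinite domains, such as lists or unbounded time. The price is that the stable model semantics (Gelfond and Lifschitz 1991) is no longer compact. A program may be inconsistent even though, for every finite set of atoms, the rules on which those atoms depend have a stable model.

Baselice, Bonatti and Criscuolo (2009), hereafter BBC, showed that this cannot happen if the program is *finitely recursive*, that is, if each ground atom depends on finitely many ground atoms. For these programs a consistent module sequence yields a stable model, and every inconsistency is confined to a finite unstable kernel (BBC, Theorems 4.1 and 4.5). For normal programs there is a more general source of compactness, the *finite support property* (Marek et al. 1992; Marek and Remmel 2009; Cenzer et al. 2013).

Both hypotheses tie the truth of each atom to finitely many others. This excludes many programs that cause no difficulty. For instance, an atom can safely inspect infinitely many atoms of a stratified subprogram, because their values do not vary. So it is natural to ask which dependency graphs actually guarantee compactness.

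Our answer is based on *choice paths*. These are paths that either end in an even cycle through negation or disjunction, or pass through negation or disjunction infinitely often. The *scope* of an atom consists of what it reaches by positive edges followed by at most one arbitrary edge. A program is *finitely nondeterministic* if, for each scope, there is a bound on the size of the families of choice paths that start there and use each atom at most twice. We prove three results.

1. Every finitely nondeterministic disjunctive program is compact, also in the presence of arbitrary ground constraints (Theorem 4.2). Its unstable kernels can be taken finitely generated. For finitely recursive programs they are then finite, and we recover the theorems of BBC.
2. The hypothesis is optimal in two senses. First, on *separated* graphs, which include all graphs without infinite positive paths, it is necessary for all countable programs over the graph to be compact (Theorem 5.6). Second, it determines the largest class of graphs that guarantees compactness and is closed under duplicating vertices (Theorem 5.8 and Corollary 5.9).
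3. All programs over a graph have *finite* refutations exactly when all its scopes are finite (Theorem 6.2). The semidecidability results of BBC extend to finite disjunctive programs with finite scopes. They do not extend to all finitely nondeterministic programs, where the exact bound is hyperarithmetical (Theorem 6.4).

The proofs rest on a connection between stable models and disjoint paths. Two stable models that disagree on an atom disagree along a whole choice path. By Menger's theorem, infinitely many behaviours on one scope then produce arbitrarily large families of choice paths. Conversely, such families can be rerouted into infinitely many independent choices, all observed by a single atom.

Section 2 fixes the notation and Section 3 studies choice paths. Compactness is proved in Section 4 and its converses in Section 5. Section 6 deals with reasoning, Section 7 with related work, and Section 8 with what remains open.

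## 2 Preliminaries

A *program* $P$ is a possibly infinite set of rules

$$A_1\vee\dots\vee A_m\leftarrow L_1,\dots,L_n\qquad(m>0,\ n\ge 0)$$

over a countable language. Each $A_j$ is an atom, and each $L_i$ is an atom $B$ or a negated atom $\mathrm{not}\,B$. The program is *normal* if $m=1$ in every rule. Unless stated otherwise, atoms and rules are ground, and we identify $P$ with its ground instantiation. A rule $r$ is identified with the three sets $head(r)$, $body^+(r)$ and $body^-(r)$.

An *interpretation* is a set $M$ of atoms. The reduct $P^M$ is obtained by deleting the rules with $body^-(r)\cap M\neq\emptyset$ and erasing the negated atoms from the others. $M$ is a *stable model* if it is a minimal model of $P^M$. We write $SM(P)$ for the set of stable models, and call $P$ *consistent* if this set is nonempty. Interpretations carry the topology of pointwise convergence, in which they form a compact metrizable space.

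A *graph* is a countable directed graph with edges labelled $+$, $-$ or $\vee$, in which the reverse of every $\vee$-edge is also a $\vee$-edge. Loops are allowed, and so are parallel edges with different labels. Edges labelled $+$ are *positive* and the others are *nonpositive*.

The *dependency graph* $DG(P)$ has the atoms as vertices. For each rule $r$ and each $A\in head(r)$, it has $+$-edges from $A$ to the atoms of $body^+(r)$, $-$-edges to those of $body^-(r)$, and $\vee$-edges to the other atoms of $head(r)$. We say that $P$ is *over* a graph $G$ if $DG(P)$ is isomorphic to a subgraph of $G$.

Walks may repeat vertices and paths may not. A *ray* is an infinite path. A walk is *positive* if all its edges are.

**Definition 2.1 (Cone and scope).** The *positive cone* $pos(A)$ is the set of vertices reachable from $A$ by positive paths, including $A$. The *scope* $sc(A)$ consists of $pos(A)$ and the targets of all edges that start in $pos(A)$.

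We use a local version of the description of stable models by unfounded sets (Leone et al. 1997; see also Lee and Lifschitz 2003). For a set $X$ of atoms, let $def(X)$ be the set of rules whose head meets $X$. A rule $r$ *supports* a set $Y\subseteq M$ in $M$ if

$$M\models body(r),\qquad body^+(r)\cap Y=\emptyset,\qquad \emptyset\neq head(r)\cap M\subseteq Y .$$

We call $M$ *stable on $X$* if $M$ satisfies $def(X)$ and every nonempty $Y\subseteq M\cap X$ is supported in $M$ by some rule.

Such a supporting rule necessarily belongs to $def(X)$. Hence stability on $X$ depends only on the atoms of $X$ and of $def(X)$. In particular, stability on $pos(A)$ depends only on $M\cap sc(A)$. Stability on $X$ also implies stability on every subset of $X$.

**Lemma 2.2.**

1. *$M$ is a stable model iff it is stable on the set of all atoms, iff it is stable on every positive cone.*
2. *If no edge leaves $X$, then $M$ is stable on $X$ iff $M\cap X$ is a stable model of $def(X)$.*

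*Proof.* $M$ is a model of $P$ iff it is a model of $P^M$. For such an $M$ and $Y\subseteq M$, the set $M\setminus Y$ violates a rule of $P^M$ exactly when some rule of $P$ supports $Y$. This gives the first equivalence.

Suppose that $M$ is stable on every cone, so that in particular it is a model. Let $A\in Y\subseteq M$, and let $r$ support $Y\cap pos(A)$. As $r$ has a head atom in $pos(A)$, we have $body^+(r)\subseteq pos(A)$. Thus $body^+(r)\cap Y=\emptyset$, and $r$ supports $Y$. This proves (1).

For (2), all atoms of $def(X)$ lie in $X$, so it suffices to apply (1) to the program $def(X)$. ∎

For a finite set $F$ of atoms, let $[F]$ be the set of atoms reachable from $F$, including $F$. The *module generated by $F$* is $P_F=def([F])$. Thus $P$ is finitely recursive iff every $[F]$ is finite.

Given an enumeration $p_1,p_2,\dots$ of the atoms that occur in heads, the *module sequence* of BBC consists of the programs $P_i=P_{\{p_1,\dots,p_i\}}$. It is *consistent* if every $P_i$ is. By Lemma 2.2, this holds iff all modules are consistent. An inconsistent module is an *unstable kernel* in the sense of BBC: it has no stable model, and it contains all the rules defining its atoms.

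**Definition 2.3 (Compact programs).** $P$ is *compact* if the following two conditions are equivalent for every set $\Gamma$ of ground formulas:

- (a) some stable model of $P$ satisfies $\Gamma$;
- (b) for every finite $\Gamma_0\subseteq\Gamma$ and every finite $F$ containing the atoms of $\Gamma_0$, some stable model of $P_F$ satisfies $\Gamma_0$.

Lemma 2.2 shows that (a) always implies (b). For $\Gamma=\emptyset$, the converse is the conclusion of Theorem 4.1 of BBC. Every ground formula is equivalent to finitely many denials, each of which can be written as $f\leftarrow \mathrm{not}\,f,L_1,\dots,L_n$ with its own fresh atom $f$. So compactness says that this conclusion holds for $P$ extended with any set of denials.

## 3 Choice paths and finitely nondeterministic programs

In this section we introduce our class of programs and show that their stable models take finitely many values on each scope.

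A *lasso* is a finite path, possibly a single vertex, followed by an edge from its last vertex to one of its vertices. We also view it as an infinite walk that goes around its cycle forever.

**Definition 3.1 (Choice paths).** A *choice ray* is a ray with infinitely many nonpositive edges. A *choice lasso* is a lasso whose cycle has an even, nonzero number of nonpositive edges. Both are called *choice paths*.

For example, the rule $a\vee b$ creates a choice lasso, and so does the pair of rules $a\leftarrow\mathrm{not}\,b$ and $b\leftarrow\mathrm{not}\,a$. Following a choice path from any of its vertices gives another choice path, which we call a *suffix*.

**Definition 3.2 (Finitely nondeterministic programs).** A *packing* from a set $W$ of vertices is a finite family of choice paths that start in $W$, such that every vertex lies on at most two members, counted with repetitions. The *choice number* $\nu(W)$ is the supremum of the sizes of the packings from $W$.

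A graph is *finitely nondeterministic* if $\nu(sc(A))$ is finite for every vertex $A$. A program is finitely nondeterministic if its dependency graph is.

This property passes to subgraphs. Since $\nu(W)\le 2|W|$, it holds whenever all scopes are finite, and so for all finitely recursive programs. It also holds for locally stratified normal programs. They have no choice paths at all, because strata never increase along an edge and decrease along every negative edge.

**Example 3.3.** Let $D$ be any Horn program defining a binary predicate $test$. Add the following rules, whose head predicates are new:

$$\begin{aligned}
phase(T)&\leftarrow \mathrm{not}\,phase(s(T))\\
alarm(X)&\leftarrow test(X,T),\ \mathrm{not}\,phase(T)\\
guard(X)\vee guard(s(X))&\leftarrow alarm(X)\\
f(X)&\leftarrow \mathrm{not}\,f(X),\ guard(X),\ guard(s(X)).
\end{aligned}$$

Assume that the ground terms are $0,s(0),s(s(0)),\dots$ Each of the first three rules by itself violates finite recursion.

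Every scope consists of atoms of $D$, $phase$ atoms, and finitely many others. No choice path starts at an atom of $D$. Any three choice paths that start at $phase$ atoms have a common vertex. Hence the program is finitely nondeterministic.

The next lemma explains the name of choice paths. For finite normal programs, the link between multiple models and even cycles is well known (see You and Yuan 1994).

**Lemma 3.4.** *Let $M,N\in SM(P)$. Every atom of the symmetric difference $M\triangle N$ starts a choice path contained in $M\triangle N$.*

*Proof.* Call $M\setminus N$ and $N\setminus M$ the two *sides*. We claim that from each $B\in M\triangle N$ there is a positive path, within the side of $B$, to an atom that has a nonpositive edge to the other side.

By symmetry, let $B\in M\setminus N$. Let $Y$ be the set of atoms reachable from $B$ by positive paths within $M\setminus N$. Some rule $r$ supports $Y$ in $M$; pick $C\in head(r)\cap Y$. We have $body^+(r)\subseteq M\setminus Y$, and a positive body atom outside $N$ would belong to $Y$. Hence $body^+(r)\subseteq N$.

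Since $N$ satisfies $r$, it contains an atom $C'$ of $body^-(r)$ or of $head(r)$. In the first case $C'\notin M$, because $M$ satisfies the body. In the second case $C'\notin M$, because $head(r)\cap M\subseteq Y$ and $Y\cap N=\emptyset$. So there is a nonpositive edge from $C$ to $C'\in N\setminus M$, which proves the claim.

Let $d(B)$ be the least length of a path as in the claim. Select one edge out of each $B\in M\triangle N$. If $d(B)=0$, take a nonpositive edge to the other side. Otherwise take a positive edge to an atom on the same side with a smaller value of $d$.

Following the selected edges from any atom gives a ray or a lasso. As $d$ decreases along positive edges, the walk uses nonpositive edges infinitely often. These are exactly the selected edges that change side, so a cycle contains an even number of them. ∎

We next turn families of rays that are hard to hit into packings. Menger's theorem gives disjoint rays, but these may avoid the nonpositive edges. This is why Definition 3.2 allows two paths through each vertex.

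**Lemma 3.5 (Rerouting).** *Let $R_1,\dots,R_m$ be choice rays starting in $W$, and suppose that no set of fewer than $k$ vertices meets all of them. Then:*

1. *there are $k$ disjoint rays starting in $W$, each of which shares infinitely many vertices with some $R_j$;*
2. *$\nu(W)\ge k$.*

*Proof.* (1) Let $H$ be the union of the $R_j$, and let $W_0$ be the set of their first vertices. Out-degrees in $H$ are at most $m$. So the subgraph $H_n$ induced by the vertices at distance at most $n$ from $W_0$ in $H$ is finite.

Let $S_n$ be the set of vertices at distance exactly $n$. Every $R_j$ has an initial segment in $H_n$ that ends in $S_n$. Hence no set of fewer than $k$ vertices separates $W_0$ from $S_n$ in $H_n$. By Menger's theorem there are $k$ disjoint paths from $W_0$ to $S_n$, and each has length at least $n$.

Thus, for every $n$, the set of $k$-tuples of disjoint paths of length $n$ from $W_0$ in $H$ is finite and nonempty. König's lemma yields disjoint rays $Q_1,\dots,Q_k$ in $H$ that start in $W_0$. Each of them meets some $R_j$ infinitely often.

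(2) Let $Q=Q_i$, and let $R$ be a choice ray that meets $Q$ infinitely often. A *detour* for $Q$ is a segment of $R$, from a vertex $x$ of $Q$ to a later vertex $y$ of $Q$, that contains a nonpositive edge and meets $Q$ only within the segment of $Q$ from $x$ to $y$.

There is a detour avoiding any given finite set $Z$. Take a tail of $R$ that misses $Z$, and let $x$ be the earliest vertex of $Q$ on that tail. Follow $R$ from $x$ past a nonpositive edge. Continue until reaching a vertex $y$ that is later on $Q$ than all vertices of $Q$ visited before.

Now choose detours one at a time, serving each $Q_i$ infinitely often. Each new detour for $Q_i$ is chosen to avoid all earlier detours, as well as the part of $Q_i$ up to the end of its previous detour. Substituting the detours for the corresponding segments turns $Q_i$ into a choice ray with the same first vertex.

Every vertex lies on at most one $Q_i$ and on at most one detour. So the new rays form a packing of size $k$. ∎

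The counting step in the next proof is the one behind feedback vertex set bounds for finite Boolean networks (Aracena 2008).

**Proposition 3.6.** *If $\nu(W)$ is finite in $DG(P)$, then $\{M\cap W\mid M\in SM(P)\}$ is finite.*

*Proof.* A maximal family of disjoint choice lassos starting in $W$ has at most $\nu(W)$ members. Its vertices form a finite set $S$ that meets every choice lasso starting in $W$.

Suppose that the conclusion fails, and let $k=\nu(W)+1$. Then there are stable models $M_1,\dots,M_{2^k}$ that agree on $S$ and differ pairwise on $W$. For $i<j$, Lemma 3.4 gives a choice path $R_{ij}$ that starts in $W$ and lies in $M_i\triangle M_j$. It misses $S$, so it is a ray.

On any set that meets all the $R_{ij}$, the $2^k$ models have distinct restrictions. Such a set therefore has at least $k$ elements. Lemma 3.5 now gives $\nu(W)\ge k$, a contradiction. ∎

## 4 Compactness property of finitely nondeterministic programs

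The argument of BBC uses the fact that each module has finitely many stable models. Our modules may have uncountably many, and closedness takes the place of finiteness.

**Lemma 4.1.** *If $SM(P_F)$ is closed for every module $P_F$, then $P$ is compact.*

*Proof.* Let $K_F$ be the set of interpretations that are stable on $[F]$. By Lemma 2.2, $K_F$ is the preimage of $SM(P_F)$ under the continuous map $M\mapsto M\cap[F]$. So it is closed and contains $SM(P_F)$. Moreover, $K_{F\cup F'}\subseteq K_F\cap K_{F'}$.

Assume condition (b) of Definition 2.3. Then the sets $K_F$, together with the closed sets $\{M\mid M\models\varphi\}$ for $\varphi\in\Gamma$, have the finite intersection property. So they have a common element $M$. It satisfies $\Gamma$, and it is stable on $[\{A\}]\supseteq pos(A)$ for every $A$. By Lemma 2.2, it is a stable model. ∎

**Theorem 4.2 (Compactness).** *If a disjunctive program $P$ is finitely nondeterministic, then $SM(P)$ is closed and $P$ is compact.*

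*Proof.* Let $M$ be in the closure of $SM(P)$, and let $A$ be an atom. By Proposition 3.6, the stable models have finitely many restrictions to $sc(A)$. If $M\cap sc(A)$ were none of them, a finite set of atoms would distinguish $M$ from all stable models, which is impossible.

Hence $M$ agrees on $sc(A)$ with a stable model, and so it is stable on $pos(A)$. As $A$ is arbitrary, $M\in SM(P)$ by Lemma 2.2.

The same argument applies to each module, since modules are again finitely nondeterministic. Lemma 4.1 completes the proof. ∎

**Corollary 4.3.** *Let $P$ be finitely nondeterministic, with module sequence $P_1,P_2,\dots$*

1. *$P$ is consistent iff every $P_i$ is. Thus $P$ is inconsistent iff it has a finitely generated unstable kernel.*
2. *If $M_i\in SM(P_i)$ for all $i$, then every cluster point of $M_1,M_2,\dots$ is a stable model of $P$.*
3. *A sentence $\exists\vec x\,\varphi$, with $\varphi$ quantifier-free, holds in all stable models of $P$ iff some finite disjunction $\psi$ of ground instances of $\varphi$ holds in all stable models of some module $P_F$, where $F$ contains the atoms of $\psi$.*

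*Proof.* For (1), take $\Gamma=\emptyset$. For (3), let $\Gamma$ consist of the negations of the ground instances of $\varphi$.

For (2), the closed set $K_{\{p_i\}}$ contains $M_j$ for all $j\ge i$. So a cluster point is stable on each $pos(p_i)$. Any other atom has no rules and is false in every $M_j$, so the cluster point is stable on its cone too. ∎

If $P$ is finitely recursive then its modules are finite, and (1) and (3) give Theorems 4.1, 4.5 and 5.2 of BBC. Note that (2) does not require the $M_i$ to extend one another.

## 5 Dependency graphs that guarantee compactness

We now prove two converses of Theorem 4.2. Both use the following configuration, which abstracts the mechanism of Examples 3.10 and 4.3 of BBC.

**Definition 5.1 (Broom).** A *broom* consists of:

- a set $T$ of vertices, all reachable from some $B\in T$ by positive paths within $T$;
- pairwise disjoint choice paths $Q_1,Q_2,\dots$ that avoid $T$;
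- for each $n$, an edge $e_n$ from a vertex $t_n\in T$ to the first vertex $s_n$ of $Q_n$.

**Lemma 5.2.** *If $G$ contains a broom, then some program $P$ over $G$ is not compact, and $SM(P)$ is not closed.*

*Proof.* To an edge from $x$ to $y$ associate the rule $x\leftarrow y$, $x\leftarrow\mathrm{not}\,y$ or $x\vee y$, according to whether its label is $+$, $-$ or $\vee$. Let $P$ consist of the rules for the positive edges within $T$, for the edges of the $Q_n$, and for the edges $e_n$.

Let $\lambda_n$ be the literal $s_n$ if $e_n$ is positive, and $\neg s_n$ otherwise. Put

$$\Gamma=\{B\}\cup\{\neg\lambda_n\mid n\ge1\}.$$

*Claim 1: no stable model satisfies $\Gamma$.* Let $M\models\Gamma$ and $Y=M\cap T$, which is nonempty. If the rule for a positive edge within $T$ has a true body, then its body atom is in $Y$. The rule for $e_n$ either has a false body or has the head atom $s_n\in M\setminus Y$. No other rule has a head atom in $T$. So $Y$ is not supported.

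A *state* of $Q_n$ is a set of its vertices that contains both or neither of the ends of each positive edge of $Q_n$, and exactly one end of each nonpositive edge of $Q_n$. By Definition 3.1 there are exactly two states, and they are complementary. Let $M_n$ be the union of:

- the state of $Q_n$ that satisfies $\lambda_n$;
- for each $m\neq n$, the state of $Q_m$ that falsifies $\lambda_m$;
- the set of vertices that reach $t_n$ by a positive path within $T$.

*Claim 2: $M_n$ is a stable model.* It satisfies the rules of the $Q_m$ and of $T$ by construction. It satisfies the rule for $e_n$ because $t_n\in M_n$, and the rule for $e_m$ with $m\ne n$ because $\lambda_m$ is false.

Let $N\subseteq M_n$ be a model of the reduct. From any $x\in M_n$ on $Q_m$, a positive segment of $Q_m$ inside $M_n$ leads to a nonpositive edge whose target is outside $M_n$. The rule for that edge forces its origin into $N$, and the rules of the segment then force $x\in N$. Next, the rule for $e_n$ forces $t_n\in N$, and the rules of $T$ force the rest of $M_n$. So $N=M_n$.

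Every finite subset of $\Gamma$ holds in $M_n$ for all large $n$. By Lemma 2.2, condition (b) of Definition 2.3 holds, whereas (a) fails by Claim 1. Also, any cluster point of the $M_n$ satisfies $\Gamma$, and so is not stable. ∎

To find brooms we must pass from large finite families to an infinite one. The next lemma is a variant of a theorem of Halin (1965); for directed graphs see Zuther (1998). We adapt the proof in Diestel (2017, Section 8.2), keeping track of starting vertices and labels.

**Lemma 5.3.** *If for every $k$ there are $k$ disjoint choice rays starting in $W$, then there are infinitely many.*

*Proof.* Suppose that we have disjoint choice rays $Q_1,\dots,Q_n$ starting in $W$, with finite initial segments $I_i$ ending at vertices $x_i$. We construct $n+1$ disjoint choice rays starting in $W$, of which $n$ extend the $I_i$. This suffices: repeat the step from $n=0$, each time lengthening every segment past a further nonpositive edge, and take the limits of the segments.

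Choose a set $\mathcal R$ of $n^2+1$ disjoint choice rays that start in $W$ and miss all the $I_i$. As long as some remaining $Q_i$ meets at most $n$ members of $\mathcal R$, set it aside unchanged and delete those members from $\mathcal R$. After renumbering, let $Q_1,\dots,Q_m$ be the rays that remain. Each meets more than $n$ members of $\mathcal R$, and

$$|\mathcal R|\ge n^2+1-n(n-m)\ge m^2+1 .$$

For $i\le m$, let $Z_i$ be the shortest segment of $Q_i$ from $x_i$ that meets $m$ members of $\mathcal R$. Their union $Z$ meets at most $m^2$ members, so some $R^*\in\mathcal R$ misses $Z$.

On each other $R\in\mathcal R$ choose a vertex $y_R$ after all its vertices in $Z$. Let $H$ be the finite graph formed by $Z$ and the initial segments of these rays up to $y_R$.

A set of fewer than $m$ vertices misses some $Z_i$, and also one of the $m$ rays that meet $Z_i$. So it does not separate $\{x_1,\dots,x_m\}$ from the vertices $y_R$ in $H$. Menger's theorem gives $m$ disjoint paths in $H$ from the $x_i$ to the $y_R$. Prefix each with its $I_i$, and append the tail of the ray $R$ on which it ends.

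The prefixes and tails meet $H$ only at the points of attachment, so we obtain $m$ disjoint choice rays. Together with $R^*$ and the rays set aside, they are the required $n+1$ rays. ∎

**Definition 5.4 (Separated graphs, replicas).** A graph is *separated* if every positive ray has a tail $R$ such that all walks that begin and end on $R$ are positive.

The *replica* $kG$ of a graph $G$ has vertices $(x,i)$, for $x$ in $G$ and $1\le i\le k$. It has an edge from $(x,i)$ to $(y,j)$ with a given label whenever $G$ has such an edge from $x$ to $y$.

Separation passes to subgraphs, and it holds for every graph without positive rays. It also holds for $DG(P)$ if $P$ has finitely many predicates and each strongly connected component of its predicate dependency graph either has only positive edges or carries no positive ray of atoms. Example 3.3 is of this kind.

Replicas arise when one restricts how arguments are passed but leaves the predicates free. If $P$ has $k$ predicates and $G$ is obtained from $DG(P)$ by identifying atoms with the same arguments, then $P$ is over $kG$.

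**Lemma 5.5.** *Let $\nu(W)$ be infinite in a graph $H$.*

1. *$2H$ has infinitely many disjoint choice paths starting in $W\times\{1,2\}$.*
2. *If $H$ is separated, then $H$ has infinitely many disjoint choice paths starting in $W$.*

*Proof.* If no finite set meets all choice lassos starting in $W$, we can pick infinitely many disjoint ones, and both claims follow. Otherwise let $S$ be such a set. A packing contains at most $2|S|$ lassos, so there are arbitrarily large packings of choice rays.

For (1), assign different copies of each vertex to the at most two rays through it. This makes the rays disjoint in $2H$, and Lemma 5.3 applies.

For (2), no set of fewer than $k$ vertices meets all members of a packing of $2k$ rays. Lemma 3.5(1) gives $k$ disjoint rays starting in $W$, each meeting a choice ray infinitely often. Every tail of such a ray is joined to itself by a walk with a nonpositive edge, namely a segment of that choice ray. By separation, these rays have no positive tails, so they are choice rays. Apply Lemma 5.3 again. ∎

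**Theorem 5.6.** *For a separated graph $G$, the following are equivalent:*

1. *$G$ is finitely nondeterministic;*
2. *there is no scope in which infinitely many disjoint choice paths start;*
3. *$SM(P)$ is closed for every program $P$ over $G$;*
4. *every program over $G$ is compact.*

*Proof.* Items (1) and (2) are equivalent by Lemma 5.5(2), and they imply (3) and (4) by Theorem 4.2. Suppose that disjoint choice paths $Q_1,Q_2,\dots$ start at vertices $s_1,s_2,\dots$ of $sc(A)$. By Lemma 5.2, it suffices to find a broom.

We use the star-comb argument (Diestel 2017, Section 8.2). Take a tree of positive edges that is rooted at $A$ and spans $pos(A)$, and attach the other vertices of $sc(A)$ as leaves. Keep only the vertices that lie on the tree paths from $A$ to the $s_n$. The resulting tree is infinite, so there are two cases.

- Some vertex $B$ has infinitely many children. Put $T=\{B\}$. For infinitely many $n$ there are tree paths $J_n$ from $B$ to $s_n$, disjoint except at $B$. Discard the index $n$, if any, for which $Q_n$ contains $B$.
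- The tree contains a ray, which must be positive. Let $T$ be the vertex set of a tail as in Definition 5.4, and let $B$ be its first vertex. Infinitely many vertices of $T$ occur as the last vertex of $T$ on the tree path to some $s_n$. So for infinitely many $n$ there are disjoint, possibly trivial, paths $J_n$ from $T$ to $s_n$.

In either case, follow $J_n$ until it first meets $Q_n$, and continue along $Q_n$. This gives a choice path that starts in $T$. As an infinite walk, it has a last visit to $T$. In the first case this is its start, and in the second it cannot return to $T$ after a nonpositive edge.

Let $Q'_n$ be the suffix that begins just after this last visit. It lies in $G-T$ and starts in the set $W$ of targets of edges leaving $T$.

A vertex outside $T$ lies on at most one $J_n$ and at most one $Q_n$, hence on at most two of the $Q'_n$. So $\nu(W)$ is infinite in the separated graph $G-T$. Lemma 5.5(2), applied to $G-T$, completes the broom. ∎

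Separation cannot be dropped from this theorem.

**Example 5.7.** Let $G$ have positive edges from $a_i$ to $a_{i+1}$, and $-$-edges in both directions between $a_i$ and $b_i$, for $i\ge0$. Then $\nu(sc(a_0))$ is infinite. Nevertheless, $SM(P)$ is closed for every $P$ over $G$, so all these programs are compact by Lemma 4.1.

To see this, let $M$ be a limit of stable models. As $G$ is finitely branching, $M$ is stable on every finite set. It remains to support each nonempty $Y\subseteq M\cap\{a_0,a_1,\dots\}$. If $a_k\in Y$ and $a_{k+1}\notin Y$, then a rule that supports $\{a_k\}$ also supports $Y$.

Otherwise $Y=\{a_i\mid i\ge k\}$ for some $k$. Take a stable model $N$ containing $a_k$, and a rule $r$ that supports $N\cap Y$ in $N$. For some $j\ge k$, either $r$ is the fact $a_j$, or $r$ is $a_j\leftarrow\mathrm{not}\,b_j$ and $b_j$ is not a fact. In the latter case $b_j\notin M$, since $a_j\in M$ blocks the only possible rule for $b_j$. So $r$ supports $Y$ in $M$.

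In this example the atoms that make the choices must also carry the positive recursion. Once auxiliary atoms are available, there is an exact criterion for all graphs.

**Theorem 5.8.** *For an arbitrary graph $G$, the following are equivalent:*

1. *$2G$ is finitely nondeterministic;*
2. *$kG$ is finitely nondeterministic for every $k$;*
3. *for every $k$, every program over $kG$ is compact.*

*Proof.* (2 ⇒ 3) This follows from Theorem 4.2.

(3 ⇒ 1) Let $H=2G$, and suppose that $\nu(sc(A))$ is infinite in $H$. By Lemma 5.5(1), the first two copies in $3H$ contain infinitely many disjoint choice paths starting in $sc(A)\times\{1,2\}$. Discard those, at most two, that start at a copy of $A$.

Every other vertex of $sc(A)$ is the target of an edge from $pos(A)$. So the remaining paths form a broom with $T=pos(A)\times\{3\}$. Since $3H$ is isomorphic to $6G$, Lemma 5.2 refutes (3).

(1 ⇒ 2) Fix a vertex $A$ of $G$, and let $W=sc(A)$. As $G$ embeds in $2G$, the number $d=\nu(W)$, computed in $G$, is finite.

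Call a lasso *signed* if its cycle has a nonpositive edge. A signed lasso of $G$ lifts to a choice lasso of $2G$: start in the first copy, and traverse the cycle once in each copy. The scope of $(A,1)$ contains $W\times\{1\}$. So by (1), there is no infinite disjoint family of signed lassos starting in $W$, and some finite set $S$ meets all of them.

The scope of $(A,i)$ in $kG$ is contained in $W\times\{1,\dots,k\}$. Consider a packing from this set. At most $2k|S|$ of its members contain a copy of a vertex of $S$.

Each other member projects to an infinite walk in $G-S$ that starts in $W$ and uses nonpositive edges infinitely often. No closed subwalk contains a nonpositive edge, for otherwise the walk would contain a signed lasso that starts in $W$ and misses $S$. Hence the positive stretches into which the nonpositive edges divide the walk are pairwise disjoint. Shortening each stretch to a path gives a choice ray of $G$.

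Every vertex of $G$ lies on at most $2k$ of these rays. By Lemma 3.5(2), some set of at most $d$ vertices meets them all. So the packing has at most $2k(|S|+d)$ members. ∎

**Corollary 5.9.** *Among the classes of graphs that are closed under $G\mapsto 2G$ and over whose members all programs are compact, there is a largest one. It consists of the graphs $G$ such that $2G$ is finitely nondeterministic.*

*Proof.* This class has both properties by Theorem 5.8. If $G$ belongs to any class with both properties, then so does every $2^jG$. Since $kG$ embeds in $2^kG$, item (3) of the theorem holds for $G$. ∎

The class of finitely recursive graphs is closed under $G\mapsto2G$. So Corollary 5.9 identifies the weakest hypothesis of that kind which still yields compactness.

## 6 Reasoning with finitely nondeterministic programs

The kernels in Corollary 4.3 may be infinite, whereas algorithms need finite certificates. We obtain these by allowing a kernel to mention atoms that it does not define.

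**Definition 6.1.** A *finite refutation* of $P$ and $\Gamma$ is a pair $(X,\Gamma_0)$ such that $X$, $def(X)$ and $\Gamma_0\subseteq\Gamma$ are finite, and no interpretation that is stable on $X$ satisfies $\Gamma_0$.

A finite refutation shows that no stable model satisfies $\Gamma$. By Lemma 2.2(2), the finite unstable kernels of BBC are the case where $\Gamma_0=\emptyset$ and no edge leaves $X$.

**Theorem 6.2.** *For an arbitrary graph $G$, the following are equivalent:*

1. *all scopes of $G$ are finite;*
2. *$G$ has finite out-degrees and no positive ray;*
3. *whenever $P$ is over $G$ and no stable model of $P$ satisfies a set $\Gamma$ of ground formulas, $P$ and $\Gamma$ have a finite refutation.*

*Proof.* Items (1) and (2) are equivalent by König's lemma.

(1 ⇒ 3) For finite $X$, the set $def(X)$ is finite, so the interpretations that are stable on $X$ form a closed set. These sets shrink as $X$ grows. Since all cones are finite, their intersection is $SM(P)$ by Lemma 2.2. If it contains no model of $\Gamma$, then compactness of the space of interpretations gives the required $X$ and $\Gamma_0$.

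(3 ⇒ 2) Suppose that $a_0,a_1,\dots$ is a positive ray. Take the rules $a_i\leftarrow a_{i+1}$ and $\Gamma=\{a_0\}$. The only stable model is empty. However, $\{a_0,a_1,\dots\}$ is stable on every finite set, because a finite nonempty $Y$ is supported by the rule for its last element.

Suppose instead that $B$ has edges with the same label to distinct vertices $w_1,w_2,\dots$ other than $B$. According to the label, take the rules $B\leftarrow w_i$, or $B\leftarrow\mathrm{not}\,w_i$, or $B\vee w_i$. In the last two cases add all the facts $w_i$. No stable model satisfies $\Gamma=\{B\}$. But if $def(X)$ is finite then $B\notin X$, and the interpretation consisting of $B$ and the facts is stable on $X$. ∎

**Corollary 6.3.** *For finite, possibly nonground, disjunctive programs with finite scopes, inconsistency is semidecidable. So is skeptical entailment of ground formulas and of existential sentences.*

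*Proof.* We first compute $def(X)$ for a finite $X$. This is trivial if there are finitely many ground terms. Otherwise, every variable of a rule occurs in each of its head atoms, since a missing variable would give an instance of that atom infinite out-degree. So $def(X)$ is obtained by matching the atoms of $X$ against rule heads.

For inconsistency take $\Gamma=\emptyset$. For a query $\exists\vec x\,\varphi$, possibly without variables, take the negated ground instances of $\varphi$. Whether $(X,\Gamma_0)$ is a finite refutation depends on finitely many atoms and is decidable. Enumerate all such pairs and apply Theorem 6.2. ∎

These problems are r.e.-hard already for finitely recursive programs (BBC, Theorems 5.4 and 5.5). The corollary additionally covers unbounded recursion through negation and disjunction, as in the first and third rules of Example 3.3.

For the whole class the bound is necessarily higher. It is still a real restriction, since in general a consistent finite normal program need not have a hyperarithmetical stable model (Marek et al. 1994).

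**Theorem 6.4.** *Let $P$ be a finite, possibly nonground, finitely nondeterministic program. Its ground credulous and skeptical consequences form hyperarithmetical sets. If $P$ is consistent, it has a hyperarithmetical stable model.*

*Proof.* A model $M$ is stable iff, for each $A\in M$, the set of clauses $P^M\cup\{\neg B\mid B\notin M\}\cup\{\neg A\}$ has a finite unsatisfiable subset. So $SM(P)$ is arithmetical. It is closed by Theorem 4.2.

By a theorem of Louveau (1980), a closed $\Delta^1_1$ subset of Cantor space is $\Pi^0_1(\alpha)$ for some hyperarithmetical $\alpha$. By König's lemma, whether a ground formula holds in some member of such a set is a $\Pi^0_1(\alpha)$ question. The Turing jump of $\alpha$ therefore decides both kinds of consequence. If $P$ is consistent, it also computes a stable model, one atom at a time. ∎

No fixed level of the hyperarithmetical hierarchy suffices. Indeed, every hyperarithmetical set is the extension of a predicate in the unique stable model of a finite locally stratified program (Blair et al. 1995).

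## 7 Finite support programs and other related work

For normal programs, the closest earlier results concern *supports* (Marek et al. 1992; Marek and Remmel 2009). Derive an atom $A$ from the rules while treating negated atoms as assumptions. The set of atoms assumed false is a support of $A$.

An interpretation $M$ is stable iff it satisfies the *defining equation* of every atom $A$, which says that $A\in M$ exactly when $M$ is disjoint from some minimal support of $A$ (Marek and Remmel 2009, Proposition 3.3). The finite support property requires each atom to have finitely many minimal supports. The equations are then finite formulas, and $SM(P)$ is closed.

Finitely nondeterministic programs need not have this property. Consider the normal program formed by $D$ and the first two rules of Example 3.3. If $test$ holds everywhere, then every $alarm$ atom has infinitely many minimal supports. The two conditions can be combined atom by atom, which gives a class strictly containing the finite support programs.

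**Proposition 7.1.** *Let $P$ be a normal program in which every atom $A$ has finitely many minimal supports or has $\nu(sc(A))$ finite. Then $SM(P)$ is closed and $P$ is compact.*

*Proof.* Let $M$ be a limit of stable models. If the equation of $A$ is finite, then $M$ satisfies it. Otherwise $M$ agrees with a stable model on $sc(A)$, as in the proof of Theorem 4.2. All minimal supports of $A$ lie in $sc(A)$, because a derivation of $A$ needs only rules with heads in $pos(A)$. So $M$ satisfies the equation in this case too.

The hypothesis passes to modules, and Lemma 4.1 applies. ∎

A finite normal program with finite scopes has finitely many minimal supports for each atom, and they can be computed. Cenzer et al. (2013) represent the stable models of such programs by recursively bounded trees. So the normal case of Corollary 6.3 is known in substance, as is its counterpart for finitary argumentation frameworks (Baroni et al. 2013). What Section 6 adds to these results is unrestricted disjunction and the necessity of finite scopes.

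Marek and Remmel (2007) study a different compactness property, in which arbitrary finite subprograms take the place of modules. We do not claim that property for our class.

Another neighbouring question is which graphs guarantee that a solution exists at all. It was considered for programs by Fages (1994), and recently for kernels of digraphs and Boolean networks by Dyrkolbotn and Walicki (2026) and Zeng (2026). Existence theorems of that kind exclude odd cycles. Our condition allows them, and so it accommodates any set of denials.

## 8 Conclusions

Compactness of the stable model semantics does not require atoms to have finitely many dependencies. It holds for all finitely nondeterministic disjunctive programs (Theorem 4.2). This condition is exact for separated graphs (Theorem 5.6), and it yields an exact criterion for arbitrary graphs when vertices may be replicated (Theorem 5.8). Finite refutations are guaranteed exactly by finite scopes (Theorem 6.2).

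Two questions remain open. For graphs that are not separated, with one atom per vertex, our condition is sufficient but not necessary (Example 5.7), and we do not know an exact one. Also, our converses construct infinite propositional programs. It would be useful to know for which finitely presented graphs the counterexamples can be finite programs with function symbols.
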